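# A short proof that boundedness of the OLS-set in interval regression is co-NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data of a linear regression model are known only up to intervals, the possible least squares estimates form the so-called OLS-set. Černý, Antoch and Hladík showed that, for rational interval data, it is co-NP-hard to decide whether this set is bounded. Their proof relies on the hardness of testing an interval matrix for full column rank. We give a proof of a few lines whose only external ingredient is the NP-completeness of Partition. We write down a model whose OLS-set consists exactly of the origin and the lines spanned by the solutions of a given Partition instance. Short additional arguments cover arbitrary output data, square design matrices and data with small integer endpoints.

*Keywords:* Interval data; Possibilistic regression; Interval matrix; Computational complexity

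## 1. Introduction

In the linear regression model $y = X\beta + \varepsilon$ with $n$ observations and $p$ parameters, the Ordinary Least Squares (OLS) estimates of $\beta$ are the solutions of the normal equations

$$X^{\mathrm T}X\beta = X^{\mathrm T}y. \tag{1}$$

Suppose that each entry of $X$ and $y$ is only known to lie in a given interval. A basic question is whether this information confines the estimates to a bounded region. Černý, Antoch and Hladík [1, Theorem 4] proved that the question is co-NP-hard. This note gives a simpler proof of their theorem.

### 1.1. Interval data and the OLS-set

For real matrices $\underline X \leqslant \overline X$, compared entrywise, the *interval matrix* $\boldsymbol X = [\underline X, \overline X]$ consists of all $X$ with $\underline X \leqslant X \leqslant \overline X$. Its entries thus vary independently of one another. Interval vectors are defined likewise, and boldface is reserved for interval objects. An entry, vector or matrix is *crisp* if its two bounds coincide. The Euclidean norm is written $\|\cdot\|$.

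**Definition 1** ([1]). For an $n\times p$ interval matrix $\boldsymbol X$ and an interval vector $\boldsymbol y$ of length $n$, the *OLS-set* $OLS(\boldsymbol X,\boldsymbol y)$ consists of all $\beta\in\mathbb R^p$ that satisfy (1) for some $X\in\boldsymbol X$ and some $y\in\boldsymbol y$.

### 1.2. Earlier work

The proof in [1] has two parts. First, Cramer's rule and interval arithmetic are used to show that the OLS-set is bounded exactly when every $X\in\boldsymbol X$ has full column rank. Second, the hardness of testing this condition is quoted from Rohn's handbook [11].

The difficulty lies in the second part, which goes back to the theorems of Poljak and Rohn [10] and Nemirovskii [9] on singular matrices in a square interval matrix; see the survey [5, Sections 1.4.1–1.4.2]. Poljak and Rohn reduce Max-Cut to maximizing a bilinear form over sign vectors. They then relate the maximum to an interval matrix centered at the inverse of the matrix of the form, using a real-eigenvalue criterion for singularity. Foniok [2] gives a concise complete account. Nemirovskii starts from Partition, and also passes through an extremal problem on the cube and a matrix inverse.

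Two other constructions are closer to ours in spirit.

- In the work of Kreinovich, Lakeyev and Noskov on rectangular interval systems (see [7] and the monograph [8]), interval equations force variables to take discrete values. For instance, $[-1,1]\,x_i = 1$ together with $x_i=[-1,1]$ forces $x_i=\pm1$, and a crisp equation can then express Partition. These particular systems always have bounded solution sets. Our construction is a homogeneous version of this device.
- Hladík [4, Proposition 22 in the arXiv version] proves that a boundedness question for absolute value equations is hard. He uses the homogeneous equations $v^{\mathrm T}x+|x_i|=0$, which force all $|x_i|$ to be equal. Their interval counterparts $|v^{\mathrm T}x|\leqslant|x_i|$ do not force this, so that reduction does not carry over as it stands.

### 1.3. Contribution and structure of the note

We force equal absolute values by a cycle of inequalities

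$$|\beta_1|\leqslant|\beta_2|\leqslant\cdots\leqslant|\beta_p|\leqslant|\beta_1|.$$

Each inequality costs one observation with one uncertain entry, and the OLS-set can then be read off from the data. This replaces both parts of the earlier proof. No rank criterion, determinant, inverse, eigenvalue, compactness argument or intermediate optimization problem is needed.

Section 2 contains the whole proof. Section 3, on which Section 2 does not depend, treats restricted classes of models.

## 2. The general model

**Complexity-theoretic conventions.** Numbers are encoded in binary, the dimensions $n$ and $p$ are part of the input, and hardness refers to polynomial-time many-one reductions. We use the NP-completeness of the following problem [6], [3, problem SP12].

> **Partition.** Given a vector $a$ of $p\geqslant 2$ positive integers, is there $s\in\{-1,1\}^p$ with $a^{\mathrm T}s=0$?

### 2.1. The main result

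**Theorem 2** ([1, Theorem 4]). *It is co-NP-hard to decide, for $\boldsymbol X$ and $\boldsymbol y$ with rational endpoints, whether $OLS(\boldsymbol X,\boldsymbol y)$ is bounded.*

**Proof.** Given an instance $a$ of Partition, take the crisp output $\boldsymbol y=0$ and the $(p+1)\times p$ interval matrix

$$
\boldsymbol X=\begin{pmatrix}
1&[-1,1]&&\\
&\ddots&\ddots&\\
&&1&[-1,1]\\
[-1,1]&&&1\\
a_1&\cdots&a_{p-1}&a_p
\end{pmatrix}. \tag{2}
$$

For $i\leqslant p$, row $i$ has $1$ in column $i$, the interval $[-1,1]$ in column $i+1$, and zeros elsewhere. Here and below, column indices and indices of $\beta$ are taken modulo $p$.

For $y=0$, the normal equations are equivalent to $X\beta=0$, because $\beta^{\mathrm T}X^{\mathrm T}X\beta=\|X\beta\|^2$. So $\beta\in OLS(\boldsymbol X,0)$ if and only if $a^{\mathrm T}\beta=0$ and there are $t_1,\dots,t_p\in[-1,1]$ with

$$\beta_i+t_i\beta_{i+1}=0,\qquad i=1,\dots,p.$$

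Such a $t_i$ exists if and only if $|\beta_i|\leqslant|\beta_{i+1}|$. These $p$ inequalities form a cycle, and hence

$$OLS(\boldsymbol X,0)=\{\beta\in\mathbb R^p:\ |\beta_1|=\cdots=|\beta_p|,\ \ a^{\mathrm T}\beta=0\}. \tag{3}$$

The set (3) consists of the origin and all real multiples of the solutions $s$ of the Partition instance. It is therefore bounded if and only if the instance has no solution. Since (2) can be written down in polynomial time, the theorem follows. □

The proof also yields the statement of [1, Corollary 5] on interval input – crisp output models.

**Corollary 3** (*to the proof of Theorem 2*). *The problem remains co-NP-hard when the output is the crisp vector $0$, $n=p+1$, and each column of $\boldsymbol X$ has exactly one non-crisp entry.* □

**Example 4.** For $a=(1,2,3)^{\mathrm T}$, the OLS-set is the line spanned by $(1,1,-1)^{\mathrm T}$, obtained with $(t_1,t_2,t_3)=(-1,1,1)$. For $a=(1,2,4)^{\mathrm T}$ there is no partition, and the OLS-set is $\{0\}$.

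## 3. Special cases of the model

The route through [10] gives some information beyond the statement of Theorem 2. It works for any output data, and for square matrices whose intervals all have the same width. We show that this information can also be recovered by short direct arguments.

### 3.1. Arbitrary output data

The next lemma is a form of the rank criterion of [1]. We include a proof without determinants.

**Lemma 5.** *For every $\boldsymbol X$ and $\boldsymbol y$, the set $OLS(\boldsymbol X,\boldsymbol y)$ is bounded if and only if $OLS(\boldsymbol X,0)=\{0\}$.*

**Proof.** Suppose that $OLS(\boldsymbol X,0)$ contains $v\neq0$, so that $Xv=0$ for some $X\in\boldsymbol X$. Choose any $y\in\boldsymbol y$. The normal equations (1) always have a solution $\beta$, and then the whole line $\beta+\mathbb Rv$ solves them.

Suppose instead that $OLS(\boldsymbol X,0)=\{0\}$. By compactness, $\|Xv\|$ has a minimum $c>0$ over $X\in\boldsymbol X$ and $\|v\|=1$. Equation (1) gives $\|X\beta\|^2=(X\beta)^{\mathrm T}y\leqslant\|X\beta\|\,\|y\|$. Hence $c\|\beta\|\leqslant\|X\beta\|\leqslant\|y\|$, and $\|y\|$ is bounded on $\boldsymbol y$. □

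Consequently, in every reduction of this note, the output $0$ may be replaced by any rational interval vector of the right length that is computable in polynomial time.

### 3.2. Square models

Let $\boldsymbol C$ be the interval matrix formed by the first $p$ rows of (2). Let $\boldsymbol E$ be the $p\times p$ interval matrix with all entries equal to $[-1,1]$. For a crisp $m\times p$ matrix $A$, put

$$
\boldsymbol X_1=\begin{pmatrix}\boldsymbol C\\ A\end{pmatrix},\qquad
\boldsymbol X_2=A^{\mathrm T}A+\boldsymbol C,\qquad
\boldsymbol X_3=A^{\mathrm T}A+pI+\boldsymbol E .
$$

In the two square matrices, the equations $A\beta=0$ enter through the quadratic penalty $\|A\beta\|^2$. This idea is familiar from Nemirovskii's reduction [9], and $\boldsymbol X_3$ may be regarded as an inverse-free variant of the constructions in [9,10].

**Proposition 6.** *Let $p\geqslant2$. For $k=1,2,3$, the set $OLS(\boldsymbol X_k,0)$ equals*

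$$K(A):=\{\beta\in\mathbb R^p:\ |\beta_1|=\cdots=|\beta_p|,\ \ A\beta=0\}.$$

**Proof.** For $k=1$, repeat the derivation of (3) with $A$ in place of $a^{\mathrm T}$.

For $X\in\boldsymbol X_2$ we have

$$\beta^{\mathrm T}X\beta\geqslant\|A\beta\|^2+\sum_i\beta_i^2-\sum_i|\beta_i||\beta_{i+1}|
=\|A\beta\|^2+\frac12\sum_i\bigl(|\beta_i|-|\beta_{i+1}|\bigr)^2,$$

and for $X\in\boldsymbol X_3$ we have

$$\beta^{\mathrm T}X\beta\geqslant\|A\beta\|^2+p\sum_i\beta_i^2-\Bigl(\sum_i|\beta_i|\Bigr)^2
=\|A\beta\|^2+\sum_{i<j}\bigl(|\beta_i|-|\beta_j|\bigr)^2 .$$

In both cases, $X\beta=0$ implies $\beta\in K(A)$.

Conversely, the origin lies in both OLS-sets, and a nonzero $\beta\in K(A)$ is a multiple of some $s\in\{-1,1\}^p$ with $As=0$. The matrix $C\in\boldsymbol C$ with $C_{i,i+1}=-s_is_{i+1}$ satisfies $Cs=0$. Also $(pI-ss^{\mathrm T})s=0$. Thus $\beta$ lies in the kernels of $A^{\mathrm T}A+C\in\boldsymbol X_2$ and $A^{\mathrm T}A+pI-ss^{\mathrm T}\in\boldsymbol X_3$. □

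### 3.3. Models with small integer data

Partition is solvable in pseudopolynomial time, so one may ask whether large numbers are essential to Theorem 2. They are not. We use the following NP-complete problem [12], [3, problem LO4].

> **Positive One-in-Three SAT.** Given a family of three-element subsets of a finite set $U$, is there $S\subseteq U$ that meets each of them in exactly one element?

**Corollary 7.** *Deciding whether $OLS(\boldsymbol X,0)$ is bounded is co-NP-hard on each of the following classes:*

(a) *every entry of $\boldsymbol X$ is $0$, $1$ or $[-1,1]$, and each column has exactly one non-crisp entry;*

(b) *$\boldsymbol X$ is square, with exactly one non-crisp entry in each row and each column;*

(c) *$\boldsymbol X$ is square, every entry has radius $1$, and the center matrix is nonnegative, symmetric and positive definite.*

*In (b) and (c), all endpoints may be required to be integers of absolute value at most $p^3$.*

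**Proof.** Take an instance with $U=\{1,\dots,p-1\}$, $p\geqslant4$, and $m$ distinct triples. For each triple $\{i,j,l\}$, give $A$ a row with ones in columns $i,j,l,p$ and zeros elsewhere.

Since $K(A)$ is closed under real scaling, $K(A)\neq\{0\}$ if and only if $As=0$ for some $s\in\{-1,1\}^p$ with $s_p=1$. The equation $s_i+s_j+s_l+1=0$ says that exactly one of $s_i,s_j,s_l$ equals $1$. So $K(A)$ is bounded if and only if the instance has no solution.

By Proposition 6, the matrices $\boldsymbol X_1,\boldsymbol X_2,\boldsymbol X_3$ give (a), (b), (c), respectively. Their endpoints are integers of absolute value at most $m+p+1\leqslant\binom{p-1}{3}+p+1\leqslant p^3$. □

## 4. Conclusion

The co-NP-hardness of deciding boundedness of the OLS-set follows from the explicit formula (3), without any earlier result on interval matrices. The hardness persists with one uncertain entry per regressor and all endpoints in $\{-1,0,1\}$.

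A square interval matrix $\boldsymbol X$ contains a singular matrix exactly when $OLS(\boldsymbol X,0)\neq\{0\}$. Section 3 therefore also reproves the NP-hardness of that question [9,10], on which the original argument rested.
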